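\documentclass[11pt]{article}

\usepackage[ruled]{algorithm2e}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{\bf Sharp Tail Thresholds for the Trace-class Property \\ of the P\'olya-Gamma Gibbs Sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Markov operator $K$ of the P\'olya-Gamma Gibbs sampler is known to be trace-class under a normal prior. Sharp limits are established on how far that assumption can be relaxed. Let $T=\|X\beta\|_1$. For every prior with a proper posterior, if $K^l$ is trace-class, then the posterior probability that $T>t$ is at most $\exp\{-(2-o(1))\sqrt{(t\log t)/l}\}$. The constant 2 is optimal for every $l$ and in every dimension. For separated data and a bridge prior with fixed scale, $K$ is trace-class exactly when the exponent exceeds $1/2$, and the essential spectral radius at exponent $1/2$ is computed. Two sufficient moment conditions are also given. For an arbitrary prior, it is enough that $e^{aT}$ have finite posterior mean for some $a>1/4$. For a mixture of centered normal priors (with the mixing variable integrated out), it is enough that $e^{c\|\beta\|^\alpha}$ have finite prior mean for some $c>0$ and $\alpha>4/5$. Examples show that $K$ need not even be compact when $a=1/4$ or $\alpha=4/5$. Finally, under every prior, uniform ergodicity of this sampler implies the trace-class property.
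\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $y=(y_1,\dots,y_n)^T$ be a vector of binary responses, and let $X$ be an $n\times p$ design matrix, of any rank, with rows $x_i^T$. With $\kappa=y-\frac12 1_n$, the logistic regression likelihood is
\[
\mathcal L(\beta)=\prod_{i=1}^n\frac{e^{y_ix_i^T\beta}}{1+e^{x_i^T\beta}}
=\frac{e^{\kappa^TX\beta}}{\prod_{i=1}^n 2\cosh(x_i^T\beta/2)}\,.
\]
By a \textit{prior} we mean any $\sigma$-finite measure $\Pi_0$ on $\R^p$ for which the posterior, $\Pi(d\beta)\propto\mathcal L(\beta)\Pi_0(d\beta)$, is proper. For $d\ge0$, the P\'olya-Gamma distribution $\mbox{PG}(1,d)$ has density $f(w;d)=\cosh(d/2)e^{-d^2w/2}g(w)$ on $(0,\infty)$, where
\begin{equation}
\label{eq:g}
g(w)=\sum_{k=0}^\infty(-1)^k\frac{2k+1}{\sqrt{2\pi w^3}}\exp\Big\{-\frac{(2k+1)^2}{8w}\Big\}\,.
\end{equation}
This family is stochastically decreasing in $d$, its mean is $\tanh(d/2)/(2d)\le1/(1+d)$, and $\int e^wg(w)\,dw<\infty$. These facts follow from \citet{psw13}, who introduced the P\'olya-Gamma (PG) Gibbs sampler shown in Algorithm 1.

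\begin{algorithm}
\begin{itemize}
\item[1.] Given $\beta$, draw independent $W_i\sim\mbox{PG}(1,|x_i^T\beta|)$, $1\le i\le n$.
\item[2.] Given $W=w$, draw the next state from
\[
\Pi(d\beta\,|\,w)\propto\exp\Big\{\kappa^TX\beta-\frac12\sum_{i=1}^nw_i(x_i^T\beta)^2\Big\}\Pi_0(d\beta)\,.
\]
\end{itemize}
\caption{One step of the PG Gibbs sampler with prior $\Pi_0$.}
\end{algorithm}

Let $K$ be the Markov operator of this chain on $L^2(\Pi)$, and for a positive integer $l$ put $s_l=\tr K^l\in[1,\infty]$. \citet{dh21} proved that $s_1<\infty$ when the prior is normal. This allowed them to apply the method of \citet{qhk19}, which bounds the second largest eigenvalue by $(s_l-1)^{1/l}$. Such a bound is of use only if some $s_l$ is finite. In this paper, we ask how heavy the tails can be before this fails. The answer is expressed through
\[
T(\beta)=\sum_{i=1}^n|x_i^T\beta|\,.
\]
Our main result is that, for every prior and every data set, $s_l<\infty$ forces
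\[
\Pi(T>t)\le\exp\Big\{-(2-o(1))\sqrt{(t\log t)/l}\Big\}\qquad\mbox{as }t\to\infty\,.
\]
We construct normal scale mixture priors showing that the constant 2 cannot be increased. A tail bound of this order is not sufficient, because irregular tails can trap the chain. We therefore also find sharp sufficient moment conditions, both for arbitrary priors and for mixtures of centered normals. In the second case, the critical exponent is $4/5$.

The closest earlier results concern normal and flat priors. Under a normal prior, \citet{ch13} proved uniform ergodicity, and \citet{bk26} obtained a stronger, weighted form of it. Under a flat prior, \citet{wr18} proved geometric ergodicity, and \citet{cr17} proved the trace-class property for one-way ANOVA designs. \citet{ns23} established uniform or geometric ergodicity for shrinkage priors, including the bridge, after regularizing them to have normal tails. On the negative side, \citet{glm18} observed slow mixing for Cauchy priors with separated data, and \citet{jspd19} proved that short steps slow the sampler down on large imbalanced data sets. None of these papers gives a necessary condition for the trace-class property.

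Several of our tools are adapted from other settings. The lower bounds use exponential weights in the manner of \citet{agmon82} and of \citet{brooks84}, who related the essential spectrum of a Laplacian to the decay of volume. The principle that a chain with short steps needs a light-tailed target appears in \citet{jt03}. Also, $s_1-1$ is the $\chi^2$ mutual information between $\beta$ and $W$. For additive normal noise, the finiteness of this quantity was studied by \citet{ggnp20} and \citet{bjpr22}. Our threshold $1/4$, and the example with widely spaced atoms that goes with it, are analogues of the sub-Gaussian threshold in the latter paper.

The paper proceeds as follows. Section~\ref{sec:lower} states the lower bounds, and Section~\ref{sec:attain} shows that the main one is sharp. Section~\ref{sec:bridge} treats the Bayesian bridge. Moment conditions are the subject of Section~\ref{sec:moments}, and uniform ergodicity is taken up in Section~\ref{sec:ue}. The longer proofs are collected in an Appendix. Throughout, $C$ denotes a finite positive constant that may change from line to line. It may depend on the data, the prior and other fixed parameters, but not on $\beta$, $w$, or a quantity that is tending to a limit.

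\section{Lower Bounds for an Arbitrary Prior}
\label{sec:lower}

Let $\beta\sim\Pi$, and let $W$ be drawn as in Step 1. We write $E$ for the joint expectation, and $E_\beta$ and $\Pr_\beta$ when $\beta$ is held fixed. The operator $P\phi(\beta)=E_\beta\,\phi(W)$ maps square integrable functions of $W$ into $L^2(\Pi)$, and $K=PP^*$. Let $\rho$ be the essential spectral radius of $K$, so that $\sqrt\rho$ is the distance from $P$ to the compact operators. Thus $K$ is compact if and only if $\rho=0$, and the spectral gap is at most $1-\rho$. For a Borel set $A\subseteq\R^p$, define
\[
\lambda(A)=\|1_AK1_A\|=\|1_AP\|^2=\sup_{\phi}\frac{E[(E_\beta\phi)^2;A]}{E\phi^2}\,.
\]
Functions with disjoint supports are orthogonal, and $\langle f,Kf\rangle^l\le\langle f,K^lf\rangle$ when $\|f\|=1$. Hence,
\begin{equation}
\label{eq:disjoint}
\sum_j\lambda(A_j)^l\le s_l\qquad\mbox{for disjoint sets }A_j\,.
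\end{equation}
Unit vectors whose supports have vanishing probability converge weakly to zero, so
\begin{equation}
\label{eq:compact}
\lambda(A_j)\to0\qquad\mbox{if $K$ is compact and }\Pi(A_j)\to0\,.
\end{equation}
We measure the posterior tail by two numbers in $[0,\infty]$:
\[
\eta=\liminf_{t\to\infty}\frac{-\log\Pi(T>t)}{\sqrt{t\log t}}\,,\qquad
\theta=\liminf_{t\to\infty}\frac{-\log\Pi(T>t)}{\sqrt t}\,.
\]
Here is the main result. Its proof is in Appendix~\ref{app:lower}.

\begin{proposition}
\label{prop:lower}
For every prior and every data set:
\begin{itemize}
\item[(i)] if $s_l<\infty$, then $\eta\ge2/\sqrt l$;
\item[(ii)] $\rho\ge\exp\{-\theta^2/8\}$.
\end{itemize}
\end{proposition}

No regularity of the prior is needed, because the proof uses only Step 1 of the algorithm. Put
\[
S=\sqrt{2T(\beta)}\qquad\mbox{and}\qquad Z=\Big(\sum_{i=1}^nW_i^{-1}\Big)^{1/2}\,.
\]
The next lemma, proven in Appendix~\ref{app:lemma}, says that when $S$ is large, $Z$ behaves like $S$ plus standard normal noise, whatever the design.

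\begin{lemma}
\label{lem:noise}
(a) For all $\beta$ and $d>0$, $\Pr_\beta(|Z-S|\ge d)\le Ce^{-d^2/32}$. Consequently, $E_\beta e^{a|Z-S|}\le Ce^{Ca^2}$ for all $a\ge0$.

(b) Let $h:[0,\infty)\to\R$ have a derivative that is $\delta$-Lipschitz and bounded in absolute value by $a\ge1$. Along any sequence of $(\beta,h,a,\delta)$ with $a^3/S\to0$ and $a^2\delta\to0$,
\[
E_\beta e^{h(Z)}=(1+o(1))\exp\{h(S)+h'(S)^2/2\}\,.
\]
In particular, $Z-S$ converges in distribution to $\mbox{\rm N}(0,1)$ as $S\to\infty$.
\end{lemma}

To translate Proposition~\ref{prop:lower} into a statement about the prior, let $D(\beta)=\sum_i\max\{0,(1-2y_i)x_i^T\beta\}$. Then
\begin{equation}
\label{eq:lik}
\kappa^TX\beta=T/2-D\qquad\mbox{and}\qquad 2^{-n}e^{-D}\le\mathcal L\le e^{-D}\,.
\end{equation}
The data are \textit{separated} if some $u\in\R^p$ has $D(u)=0$ and $T(u)=1$. This is automatic when $X$ has rank $n$. On the unit ball $\mathcal B_t$ centered at $(t+C)u$, we then have $T>t$ and $D\le C$, so that
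\begin{equation}
\label{eq:ball}
\Pi(T>t)\ge\Pi_0(\mathcal B_t)/C\,.
\end{equation}
Thus, with separated data, $\eta=0$ under a Cauchy, Student's $t$ or horseshoe prior, and the bound $(s_l-1)^{1/l}$ is infinite for every $l$.

\begin{remark}
\label{rem:order}
Step 2 is often made tractable by adding a latent variable $\tau$ and alternating between $\beta$ and $(W,\tau)$. Call the resulting operator $K_+$. For real $f$, Jensen's inequality gives $\langle f,Kf\rangle=E(E[f\,|\,W])^2\le E(E[f\,|\,W,\tau])^2=\langle f,K_+f\rangle$ \citep[cf.][]{lwk94}. By the min-max principle, $s_l$ and $\rho$ are at least as large for $K_+$ as for $K$. Hence, Proposition~\ref{prop:lower} holds for every such sampler.
\end{remark}

\section{Attaining the Threshold}
\label{sec:attain}

We now consider prior densities proportional to $e^{-V(\beta)}$, where $V(\beta)=\sum_{j=1}^pv(|\beta_j|)$ and, for a fixed $c>0$,
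\begin{equation}
\label{eq:v}
v(x)=c\sqrt{x\log(1+x)}\qquad\mbox{or}\qquad v(x)=cx^\alpha,\quad0<\alpha\le2\,.
\end{equation}
We call the first the \textit{critical} prior. The second is the bridge prior of \citet{psw14}. In both cases, $s\mapsto v(\sqrt s)$ is non-negative, vanishes at zero, and extends to an analytic map of the upper half-plane into itself. It is therefore a Bernstein function, and $e^{-v(\sqrt s)}$ is a Laplace transform \citep[Chapters 1, 3 and 6]{ssv12}. That is,
\[
e^{-v(|x|)}=\int_0^\infty e^{-\tau x^2/2}\,G(d\tau)
\]
for a probability measure $G$ on $(0,\infty)$. For these priors, $K_+$ will denote the operator of Algorithm 2.

\begin{algorithm}
\begin{itemize}
\item[1.] Given $\beta$, draw $W$ as in Algorithm 1. Independently, draw each $\tau_j$ from the distribution proportional to $e^{-\tau\beta_j^2/2}G(d\tau)$, $1\le j\le p$.
\item[2.] Set $Q=\sum_iW_ix_ix_i^T+\mbox{diag}(\tau)$, and draw the next state from $\mbox{N}_p(Q^{-1}X^T\kappa,Q^{-1})$.
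\end{itemize}
\caption{One step of the PG Gibbs sampler with local scales.}
\end{algorithm}

The design enters through the constant
\[
\gamma=\min\Big\{\sum_{j=1}^p|u_j|^{1/2}\;:\;D(u)=0,\;T(u)=1\Big\}\,,
\]
which lies in $(0,\infty)$ for separated data. The following result is proven in Appendix~\ref{app:upper}.

\begin{proposition}
\label{prop:critical}
Suppose that the data are separated and the prior is critical. For both $K$ and $K_+$,
\[
s_l=\infty\quad\mbox{if }c\gamma<2/\sqrt l\,,\qquad\qquad s_l<\infty\quad\mbox{if }c\gamma>2\sqrt{p/l}\,.
\]
For each $p$ and $l$, neither constant can be improved over the class of separated data sets, and the constant in Proposition~\ref{prop:lower}(i) cannot be increased.
\end{proposition}

When $p=1$, the two constants coincide. When $p>1$, finiteness of $s_l$ is not determined by $c\gamma$ alone in the range between them. We do not give a criterion for individual designs in that range, or at its endpoints.

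\section{An Application: The Bayesian Bridge}
\label{sec:bridge}

The bridge family contains a normal prior ($\alpha=2$) and the Laplace prior ($\alpha=1$), and exponents below 1 are used to induce sparsity. The next result, also proven in Appendix~\ref{app:upper}, decides the trace-class property for every member of the family and every data set.

\begin{proposition}
\label{prop:bridge}
Under the bridge prior with fixed $c>0$ and $\alpha\in(0,2]$, the following statements hold for both $K$ and $K_+$.
\begin{itemize}
\item[(i)] If $\alpha>1/2$, or if the data are not separated, then $s_1<\infty$.
\item[(ii)] If $\alpha=1/2$ and the data are separated, then $\rho=\exp\{-c^2\gamma^2/8\}$.
\item[(iii)] If $\alpha<1/2$ and the data are separated, then $\rho=1$.
\end{itemize}
\end{proposition}

In case (ii), Proposition~\ref{prop:lower}(ii) holds with equality. As an illustration, take $\alpha=1/2$ and an intercept-only model with $n$ successes and no failures. Then $\gamma=n^{-1/2}$ and $\rho=e^{-c^2/(8n)}$. The essential spectrum is bounded away from 1, yet every power sum is infinite.

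\section{Moment Conditions Versus the Trace-class Property}
\label{sec:moments}

The priors in \eqref{eq:v} have very regular tails. Without such regularity, faster decay is required. The results of this section and the next concern the operator $K$ of Algorithm 1.

\begin{proposition}
\label{prop:moments}
For any data set, $K$ is trace-class under either of the following conditions.
\begin{itemize}
\item[(i)] $\int e^{aT}\,d\Pi<\infty$ for some $a>1/4$.
\item[(ii)] $\Pi_0$ is a mixture of non-singular normal distributions with mean zero, and $\int e^{c\|\beta\|^\alpha}\,d\Pi_0<\infty$ for some $c>0$ and $\alpha>4/5$.
\end{itemize}
With $a=1/4$ in (i), or $\alpha=4/5$ in (ii), $K$ need not be compact.
\end{proposition}

Sufficiency is proven in Appendix~\ref{app:moments}. We give the two counterexamples here. In both, $n=p=1$, $x_1=y_1=1$, and
\[
b_1=1,\qquad b_k=e^{2b_{k-1}},\qquad r_k=\sqrt{2b_k}\,.
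\]

For (i), let the posterior put mass $q_k\propto k^{-2}e^{-b_k/4}$ at $b_k$. The corresponding prior is proper because $\mathcal L(b_k)\ge1/2$, and $\int e^{T/4}\,d\Pi<\infty$. Let $\phi_k$ be the indicator of $\{Z\ge r_k\}$. By Lemma~\ref{lem:noise}, $E_{b_k}\phi_k\to1/2$. From \eqref{eq:g}, $g(w)\le Cw^{-3/2}e^{-1/(8w)}$ for $w\le1$. So, for $j<k$,
\[
E_{b_j}\phi_k\le e^{b_{k-1}/2}\int_0^{1/(2b_k)}g(w)\,dw\le Ce^{b_{k-1}/2}\,b_k^{-1/2}e^{-b_k/4}\le Cq_k\,.
\]
Since $\sum_{j\ge k}q_j\le Cq_k$, we get $E\phi_k^2\le Cq_k$. Therefore $\lambda(\{b_k\})\ge1/C$ for large $k$, and \eqref{eq:compact} shows that $K$ is not compact.

For (ii), take the prior density proportional to $\sum_k\pi_k$, where
\[
\pi_k(\beta)=\exp\big\{-b_k/200-\beta^2b_k^{-3/2}\big\}\,.
\]
Because $b^{3/5}(\beta^2b^{-3/2})^{2/5}=|\beta|^{4/5}$, there is a $c>0$ such that $b/400+\beta^2b^{-3/2}/2\ge c|\beta|^{4/5}$ for all $b>0$ and all $\beta$. Hence, $\int e^{c|\beta|^{4/5}}\pi_k\,d\beta\le Cb_k^{3/4}e^{-b_k/400}$, and the moment condition holds with $\alpha=4/5$.

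The prior is symmetric and $\mathcal L(\beta)+\mathcal L(-\beta)=1$, so the posterior density of $S$ is proportional to $s\sum_j\pi_j(s^2/2)$. Now let
\[
A_k=\{r_k-1\le S\le r_k\},\qquad\phi_k=1\{|Z-r_k|\le2\},\qquad q_k=r_k\pi_k(b_k)=r_ke^{-b_k/200-\sqrt{b_k}}\,.
\]
Then $\Pi(A_k)\ge q_k/C$. For large $k$, Lemma~\ref{lem:noise} gives $E_\beta\phi_k\ge1/2$ on $A_k$, and $E_\beta\phi_k\le Ce^{-(S-r_k)^2/64}$ everywhere. We bound $E\phi_k^2$ one mixture component at a time.
\begin{itemize}
\item The function $\log\pi_k(s^2/2)$ is concave, with slope $-\sqrt8$ at $r_k$. So component $k$ contributes at most
\[
C\pi_k(b_k)\int_0^\infty s\,e^{-\sqrt8(s-r_k)-(s-r_k)^2/64}\,ds\le Cq_k\,.
\]
\item The components $j>k$ have total mass at most $C\sum_{j>k}b_j^{3/4}e^{-b_j/200}=o(q_k)$.
\item The components $j<k$ contribute at most $Ce^{-b_k/128}$ on $\{S\le r_k/2\}$. Their mass on $\{S>r_k/2\}$ is at most $C\exp\{-b_k^2b_{k-1}^{-3/2}/32\}$. Both terms are $o(q_k)$.
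\end{itemize}
It follows that $\lambda(A_k)\ge1/C$ for large $k$, and again $K$ is not compact. This prior has lighter tails than any bridge prior with $1/2<\alpha<4/5$, so lightening the tails can destroy the trace-class property.

\section{Uniform Ergodicity Implies the Trace-class Property}
\label{sec:ue}

\citet{dh21} used a Metropolis chain and a birth-death chain to show that uniform ergodicity and the trace-class property are not comparable in general. For Algorithm 1, one of the two implications does hold.

\begin{proposition}
\label{prop:ue}
For every prior and every data set, $K$ is uniformly ergodic if and only if $\int e^{T/2}\,d\Pi<\infty$. In that case, $K$ is trace-class.
\end{proposition}

\begin{proof}
The last assertion follows from Proposition~\ref{prop:moments}(i). Let $\nu(d\beta)=\prod_i\cosh(x_i^T\beta/2)\,\Pi(d\beta)$, which is finite exactly when the moment condition holds. We have
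\[
\Pi(d\beta\,|\,w)=M(w)^{-1}e^{-\sum_iw_i(x_i^T\beta)^2/2}\,\nu(d\beta)\,,
\]
where $M(w)$ is the normalizing constant. If $\nu$ is finite, we use a minorization argument in the style of \citet{ch13}. Stochastic monotonicity gives $E_\beta e^{-W_id^2/2}\ge1/\cosh(d/2)$, and $M\le\nu(\R^p)$. Hence, $K(\beta,\cdot)\ge\Pi(\cdot)/\nu(\R^p)$ for all $\beta$, and the chain is uniformly ergodic.

Now suppose that $\nu$ is infinite. For $I\subseteq\{1,\dots,n\}$, put $F_{I,r}=\{\beta:|x_i^T\beta|\le r\mbox{ for all }i\notin I\}$. Call $I$ \textit{heavy} if $\nu(F_{I,r})=\infty$ for some $r$. The full index set is heavy and the empty set is not. Define
\[
U(\beta)=\max_{I\ \mathrm{heavy}}\;\min_{i\in I}|x_i^T\beta|\,.
\]
If $U(\beta)\le r$, then $I=\{i:|x_i^T\beta|>r\}$ is not heavy and $\beta\in F_{I,r}$. Thus $\nu(U\le r)<\infty$, and so $\Pi(U>r)>0$, for every $r$.

Take $I$ and $r_0$ with $\nu(F_{I,r_0})=\infty$. Then
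\[
M(W)\ge e^{-r_0^2\sum_{i\notin I}W_i/2}\int_{F_{I,r_0}}e^{-\sum_{i\in I}W_i(x_i^Tu)^2/2}\,\nu(du)\,.
\]
As $\min_{i\in I}|x_i^T\beta|\to\infty$, the means $E_\beta W_i$ tend to zero for $i\in I$, and the others remain bounded. By monotone convergence, $M(W)\to\infty$ in probability. There are finitely many heavy sets, so for each $r$,
\[
K(\beta,\{U\le r\})\le E_\beta\min\{1,\nu(U\le r)/M(W)\}\to0\qquad\mbox{as }U(\beta)\to\infty\,.
\]
By induction, the same limit holds for $K^m$, for each fixed $m$. Choosing $r$ with $\Pi(U\le r)\ge1/2$ shows that the chain is not uniformly ergodic.
\end{proof}

The reverse implication fails. By \eqref{eq:lik}, the condition in Proposition~\ref{prop:ue} is equivalent to $\int e^{\kappa^TX\beta}\,d\Pi_0<\infty$. So, whenever $X^T\kappa\ne0$, a bridge prior with $1/2<\alpha<1$ yields a trace-class chain that is not uniformly ergodic.

\vspace*{8mm}

\noindent{\LARGE \bf Appendix}
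\appendix

\section{Proof of Lemma~\ref{lem:noise}}
\label{app:lemma}

\begin{proof}
For $|s|\le1/8$, put $r_k=\sqrt{(2k+1)^2-4s}$, and define $J$ by
\[
\int_0^\infty e^{s/(2w)}f(w;d)\,dw=e^{d(1-r_0)/2}J(s,d)\,.
\]
By \eqref{eq:g} and dominated convergence, $J$ is continuous on $[-1/8,1/8]\times[0,\infty)$. For $d>0$, we integrate \eqref{eq:g} term by term, using $\int_0^\infty r(2\pi w^3)^{-1/2}e^{-r^2/(8w)-d^2w/2}\,dw=2e^{-rd/2}$. The series converges absolutely, and
\[
J(s,d)=(1+e^{-d})\sum_{k=0}^\infty(-1)^k\frac{2k+1}{r_k}e^{-d(r_k-r_0)/2}\,.
\]
This tends to $1/r_0$ uniformly in $s$ as $d\to\infty$, so $J$ extends continuously to the compact set $[-1/8,1/8]\times[0,\infty]$. Since $J(0,d)=1$, it follows that $J$ is bounded and that $J(s,d)\to1$ uniformly in $d$ as $s\to0$. By independence,
\begin{equation}
\label{eq:mgf}
E_\beta e^{s(Z^2-S^2)/2}=e^{q(s)S^2/2}\prod_{i=1}^nJ(s,|x_i^T\beta|)\,,\qquad q(s)=\frac{1-\sqrt{1-4s}}2-s\,.
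\end{equation}
Here $q(s)=s^2+O(|s|^3)$, and $q(s)\le2s^2$ for $|s|\le1/8$.

If $|Z-S|\ge d$, then $|Z^2-S^2|\ge d\max\{S,d\}$. Markov's inequality with $s=\pm d/(8\max\{S,d\})$ bounds the probability of this event by $Ce^{-d^2/16+d^2/64}$. This proves (a).

For (b), let $u=h'(S)$ and
\[
\Xi=\frac{Z^2-S^2}{2S}=Z-S+\frac{(Z-S)^2}{2S}\,.
\]
Taking $s=u/S$ and $s=2u/S$ in \eqref{eq:mgf} gives $E_\beta e^{u\Xi}\sim e^{u^2/2}$ and $E_\beta e^{2u\Xi}\sim e^{2u^2}$. Choose $d$ so that $d/a\to\infty$, $ad^2/S\to0$ and $\delta d^2\to0$. On $\{|Z-S|\le d\}$, we have $h(Z)-h(S)=u\Xi+o(1)$ uniformly. By (a) and the Cauchy-Schwarz inequality, the complementary event contributes at most $Ce^{Ca^2-d^2/64}=o(1)$ to each of $E_\beta e^{h(Z)-h(S)}$ and $E_\beta e^{u\Xi}$. As $e^{u^2/2}\ge1$, the asymptotic formula follows. Linear functions $h$ give convergence of the moment generating function of $Z-S$.
\end{proof}

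\section{Proof of Proposition~\ref{prop:lower}}
\label{app:lower}

\begin{proof}
(i) Suppose that $s_l<\infty$, so that $K$ is compact. Fix $\epsilon\in(0,1/3)$, let $R\to\infty$, and set
\[
L=R^\epsilon,\qquad a^2=\frac{(1-3\epsilon)\log R}{l},\qquad I_j=[jL,(j+1)L),\qquad A_j=\{S\in I_j\}\,.
\]
Call $j\ge0$ \textit{bad} if $j=0$ or $\lambda(A_j)>R^{-(1-2\epsilon)/l}$. By \eqref{eq:disjoint}, at most $1+s_lR^{1-2\epsilon}$ indices are bad. Let $F$ be the union of $[R,\infty)$ and the intervals with bad indices, and define
\[
h(r)=a\int_0^r\min\{1,\mathrm{dist}(x,F)/L\}\,dx\,,\qquad\phi=e^{h(Z)}\,.
\]
The function $\phi$ is bounded. On $[0,R]$, we have $h'=a$ outside a set of length $O(R^{1-\epsilon})$, so $h(R)\sim aR$.

Lemma~\ref{lem:noise}(b) applies to both $h$ and $2h$, uniformly on $\{S\ge L\}$. For large $R$, it gives
\begin{equation}
\label{eq:ratio}
(E_\beta\phi)^2\ge\tfrac12e^{-h'(S)^2}E_\beta\phi^2\qquad\mbox{and}\qquad E_\beta\phi^2\ge\tfrac12e^{2h(S)}\qquad\mbox{on }\{S\ge L\}\,.
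\end{equation}
Let $M_j=E[\phi^2;A_j]$. Put $\zeta_j=1$ if $j$ is bad, and $\zeta_j=e^{-a^2}$ otherwise, so that $e^{-h'(S)^2}\ge\zeta_j$ on $A_j$. For $j\ge1$, let $\phi_j=\phi\,1\{Z\in I_{j-1}\cup I_j\cup I_{j+1}\}$. On $A_j$, the difference $\phi-\phi_j$ vanishes unless $|Z-S|\ge L$. So the Cauchy-Schwarz inequality and Lemma~\ref{lem:noise}(a) give $(E_\beta[\phi-\phi_j])^2\le Ce^{-L^2/32}E_\beta\phi^2$ there. Combining this with \eqref{eq:ratio} and the definition of $\lambda$, we obtain
\[
\tfrac12\zeta_jM_j\le E[(E_\beta\phi)^2;A_j]\le2\lambda(A_j)E\phi_j^2+Ce^{-L^2/32}M_j\,.
\]
For large $R$, the last term is at most $\zeta_jM_j/4$, and hence
\[
M_j\le8\,\frac{\lambda(A_j)}{\zeta_j}\,E\phi_j^2\qquad\mbox{for all }j\ge1\,.
\]
If $j$ is not bad, then $\lambda(A_j)/\zeta_j\le R^{-\epsilon/l}$. If $j\ge1$ is bad, then $\lambda(A_j)/\zeta_j\le\lambda(\{S\ge L\})$, which tends to zero by \eqref{eq:compact}. Since $\sum_jE\phi_j^2\le3E\phi^2$, it follows that $\sum_{j\ge1}M_j=o(1)E\phi^2$. Thus $E\phi^2\le2M_0$ for large $R$.

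Because $h$ vanishes on $I_0$, we have $M_0\le\sup_\beta E_\beta e^{2a|Z-S|}\le Ce^{Ca^2}$. The second part of \eqref{eq:ratio} now yields
\[
\tfrac12e^{2h(R)}\,\Pi(S>R)\le E\phi^2\le Ce^{Ca^2}\,.
\]
Therefore $-\log\Pi(S>R)\ge(2-o(1))aR$. Putting $R=\sqrt{2t}$ gives $\eta\ge2\sqrt{(1-3\epsilon)/l}$, and we let $\epsilon\downarrow0$.

(ii) We may assume that $\theta<\infty$. Fix $a>\theta/\sqrt8$. Then $Ee^{2aS}=\infty$, since otherwise Markov's inequality would give $\theta\ge\sqrt8\,a$. Let
\[
h_R(r)=a\int_0^r\min\{1,(2-x/R)_+\}\,dx\,,\qquad\phi_R=e^{h_R(Z)}\,.
\]
Given $\epsilon>0$, Lemma~\ref{lem:noise}(b) provides $S_0$ such that, whenever $S\ge S_0$ and $R\ge S_0$,
\[
(E_\beta\phi_R)^2\ge(1-\epsilon)e^{-a^2}E_\beta\phi_R^2\qquad\mbox{and}\qquad E_\beta\phi_R^2\ge\tfrac12e^{2h_R(S)}\,.
\]
The second inequality shows that $\|\phi_R\|\to\infty$ as $R\to\infty$, while $E[\phi_R^2;S<S_0]$ stays bounded by Lemma~\ref{lem:noise}(a). The first then gives $\liminf\|P\phi_R\|^2/\|\phi_R\|^2\ge(1-\epsilon)e^{-a^2}$. As $\phi_R\le e^{aZ}$, the unit vectors $\phi_R/\|\phi_R\|$ tend to zero pointwise, and hence weakly. So $\rho\ge(1-\epsilon)e^{-a^2}$. Let $\epsilon\downarrow0$ and $a\downarrow\theta/\sqrt8$.
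\end{proof}

\section{Proofs of Propositions~\ref{prop:critical} and~\ref{prop:bridge}}
\label{app:upper}

By Remark~\ref{rem:order}, it is enough to prove the lower bounds for $K$ and the upper bounds for $K_+$. Put $B(\beta)=\sum_j|\beta_j|^{1/2}$. For the critical prior,
\begin{equation}
\label{eq:Vasym}
V(\beta)\sim cB(\beta)\sqrt{\log\|\beta\|}\qquad\mbox{as }\|\beta\|\to\infty\,,
\end{equation}
because coordinates smaller than $\|\beta\|/\log\|\beta\|$ are negligible on both sides.

\paragraph{Lower bounds.}
For separated data, apply \eqref{eq:ball} with a vector $u$ that attains $\gamma$. This gives $\eta\le c\gamma$ for the critical prior. For the bridge, it gives $\theta\le c\gamma$ when $\alpha=1/2$, and $\theta=0$ when $\alpha<1/2$. Proposition~\ref{prop:lower} now yields the first assertion of Proposition~\ref{prop:critical}, the lower bound in Proposition~\ref{prop:bridge}(ii), and Proposition~\ref{prop:bridge}(iii).

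\paragraph{A dilation identity.}
Write $\omega=(w,\tau)$, and let $\mu$ be its distribution given $\beta=0$. Given a general $\beta$, its density with respect to $\mu$ is
\[
p(\omega\,|\,\beta)=\frac{e^{-\beta^TQ\beta/2}}{\Lambda(\beta)}\,,\qquad\Lambda(\beta)=\frac{e^{-V(\beta)}}{\prod_i\cosh(x_i^T\beta/2)}\,.
\]
Let $\pi(\beta\,|\,\omega)$ be the normal density in Algorithm 2. For $\epsilon=\epsilon(\beta)\in(0,1/2]$, put $\beta_\pm=\sqrt{1\pm\epsilon}\,\beta$. Comparing exponents shows that
\begin{equation}
\label{eq:dilate}
\frac{\pi(\beta\,|\,\omega)}{\pi(\beta_-\,|\,\omega)}\,p(\omega\,|\,\beta)=H(\beta)\,p(\omega\,|\,\beta_+)\,,\qquad H(\beta)=e^{\kappa^TX(\beta-\beta_-)}\frac{\Lambda(\beta_+)}{\Lambda(\beta)}\,.
\end{equation}
For $b\ge1$ and $x\ge0$, convexity gives $\log\cosh(bx)-\log\cosh x\ge(b-1)x\tanh x\ge(b-1)(x-1)$. Also, $2-\sqrt{1-\epsilon}-\sqrt{1+\epsilon}\le(1+\epsilon)\epsilon^2/4$. Together with \eqref{eq:lik}, these inequalities yield
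\begin{equation}
\label{eq:H}
\log H\le\frac{(1+\epsilon)\epsilon^2}8\,T-\frac\epsilon2\,D-\{V(\beta_+)-V(\beta)\}+n\epsilon\,.
\end{equation}

Write $K_+=P_+P_+^*$ as in Section~\ref{sec:lower}. The trace of $1_AK_+1_A$ is the squared Hilbert-Schmidt norm of $1_AP_+$, which equals $\int_AE_\beta[\pi(\beta\,|\,\omega)]\,d\beta$. Now $\pi(\beta_-\,|\,\omega)\le(\det Q)^{1/2}$, and $E_{\beta_+}\det Q\le E_\beta\det Q$ by stochastic monotonicity. So \eqref{eq:dilate} gives
\begin{equation}
\label{eq:trace}
\tr(1_AK_+1_A)\le\int_AH(\beta)\Psi(\beta)\,d\beta\,,\qquad\Psi(\beta)=(E_\beta\det Q)^{1/2}\,.
\end{equation}
By the Cauchy-Binet formula, $\det Q$ is a sum over the bases of $\R^p$ that can be chosen from $x_1,\dots,x_n$ and the coordinate vectors. Each term is a constant times the product of the $p$ corresponding components of $\omega$. These components are independent given $\beta$, with $E_\beta W_i\le1/(1+|x_i^T\beta|)$ and $E_\beta\tau_j=v'(|\beta_j|)/|\beta_j|$. Bound $\Psi$ by the sum of the square roots of the expected terms, and integrate each one using its basis as coordinates. For $R\ge1$, this gives
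\begin{equation}
\label{eq:volume}
\int_{\|\beta\|\le R}\Psi\,d\beta\le C\Big(\sqrt R+\int_0^R\sqrt{v'(x)/x}\,dx\Big)^p\,.
\end{equation}
The right side is $O(R^p)$ for the bridge. It is $O(R^{p/2})$ for the critical prior, for which $v$ is concave and $v'\le c$. In particular, $\tr(1_AK_+1_A)<\infty$ whenever $A$ is bounded.

Next, suppose that $\epsilon$ is continuous, piecewise smooth and non-increasing along each ray from the origin. Then $\beta\mapsto\beta_-$ is increasing on each ray, with radial derivative at least $\sqrt{1-\epsilon}$. Integration in polar coordinates shows that $\chi=(1-\epsilon)^{p/2}\pi(\beta_-\,|\,\omega)/\pi(\beta\,|\,\omega)$ satisfies $E[\chi\,|\,\omega]\le1$. Hence, $(E[f\,|\,\omega])^2\le E[f^2/\chi\,|\,\omega]$ for every real $f\in L^2(\Pi)$. By \eqref{eq:dilate}, $E_\beta[1/\chi]=(1-\epsilon)^{-p/2}H$. Taking expectations, we conclude that
\begin{equation}
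\label{eq:norm}
\|1_AK_+1_A\|\le\sup_A\,(1-\epsilon)^{-p/2}H\,.
\end{equation}

\paragraph{Proposition~\ref{prop:bridge}(i).}
For the bridge, $V(\beta_+)-V(\beta)\ge\epsilon\|\beta\|^\alpha/C$. If $\alpha>1/2$, take $\epsilon=\min\{1/2,\|\beta\|^{-1/2}\}$. Then \eqref{eq:H} gives $H\le C\exp\{-\|\beta\|^{\alpha-1/2}/C\}$. If the data are not separated, then $D\ge\delta T$ for some $\delta\in(0,1/2]$, by compactness of the unit sphere in the column space of $X$. Taking $\epsilon=\delta$ gives $H\le C\exp\{-\|\beta\|^\alpha/C\}$. In either case, \eqref{eq:trace} and \eqref{eq:volume} show that $\tr K_+<\infty$.

\paragraph{Upper bounds at the threshold.}
We treat two cases together. For the bridge with $\alpha=1/2$, let $A=\{\|\beta\|\ge R\}$ and $k=1$. For the critical prior, let $A=\{R\le\|\beta\|<2R\}$ and $k=\sqrt{\log R}$. Take
\[
\epsilon=\min\{1/2,\;c\gamma^2k/B(\beta)\}\,,
\]
which tends to zero uniformly on $A$ as $R\to\infty$. In both cases, $V(\beta_+)\ge(1+\epsilon)^{1/4}V(\beta)$, and $V\sim ckB$ on $A$ (see \eqref{eq:Vasym}). So $V(\beta_+)-V(\beta)\ge(c^2\gamma^2/4-o(1))k^2$.

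Consider a sequence of points $\beta\in A$ with $R\to\infty$ and $\beta/\|\beta\|\to u$. The first term in \eqref{eq:H}, divided by $k^2$, converges to $c^2\gamma^4T(u)/(8B(u)^2)$. If $D(u)=0$, this limit is at most $c^2\gamma^2/8$, by the definition of $\gamma$. If $D(u)>0$, then $\epsilon D/k^2\to\infty$. By compactness of the unit sphere,
\begin{equation}
\label{eq:Hsharp}
\sup_A\log H\le-\big(c^2\gamma^2/8-o(1)\big)k^2\,.
\end{equation}

In the bridge case, $P_+-1_AP_+$ is Hilbert-Schmidt. The essential spectral radius of $K_+$ is therefore at most $\|1_AK_+1_A\|$, and \eqref{eq:norm} and \eqref{eq:Hsharp} complete the proof of Proposition~\ref{prop:bridge}.

In the critical case, \eqref{eq:trace}--\eqref{eq:Hsharp} give
\[
\tr\big[(P_+^*1_AP_+)^l\big]\le\|1_AK_+1_A\|^{l-1}\tr(1_AK_+1_A)\le R^{\,p/2-lc^2\gamma^2/8+o(1)}\,.
\]
The operator $P_+^*P_+$ is the sum of $P_+^*1_AP_+$ over a ball and the dyadic shells outside it. If $c\gamma>2\sqrt{p/l}$, the Schatten $l$-norms of these operators are summable, so $\tr K_+^l=\tr(P_+^*P_+)^l<\infty$.

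\paragraph{The constant $2/\sqrt l$ is optimal.}
Take $X=I_p$ and $y=1_p$, with the critical prior. Then $\gamma=1$ and $\eta\le c$. The operator $K_+$ is the $p$-fold tensor power of its one-dimensional version, so $s_l<\infty$ for every $c>2/\sqrt l$. This proves optimality in both Proposition~\ref{prop:critical} and Proposition~\ref{prop:lower}(i).

\paragraph{The constant $2\sqrt{p/l}$ is optimal.}
Fix $\delta>0$, and take $y=1_p$ and $X=(1_p1_p^T+\delta I_p)^{-1}$, again with the critical prior. With $\psi=X\beta$, we have $\beta_j=\sum_i\psi_i+\delta\psi_j$, and so $\gamma\ge p$. Since $\delta$ is arbitrary, it suffices to show that $s_l=\infty$ when $c(p+\delta)<2\sqrt{p/l}$.

Let $\mathbf S$ and $\mathbf Z$ be the vectors with components $\sqrt{2|\psi_i|}$ and $W_i^{-1/2}$. Lemma~\ref{lem:noise}, with $n=1$, applies to each component separately. Replacing every $\psi_i$ by $|\psi_i|$ moves each $\beta_j$ by at most $2(1+\delta)D$. As $v$ is subadditive and $v(x)=o(x)$ at infinity, this increases $V$ by at most $D+C$. By \eqref{eq:lik}, the posterior density of $\mathbf S$ is therefore within constant factors of
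\[
e^{-U(s)}\prod_{i=1}^ps_i\,,\qquad\mbox{where}\quad U(s)=\sum_{j=1}^pv\Big(\frac{\|s\|^2+\delta s_j^2}2\Big)\,.
\]
Differentiation gives $\|\nabla U(s)\|\le(p+\delta)\|s\|\,v'(\|s\|^2/2)\sim c(p+\delta)\sqrt{\log\|s\|}$. The Hessian of $U$ is $O(\sqrt{\log R}/R)$ on $[R/2,3R]^p$.

Let $R$ be large, $L=\log R$, $r\in[R,2R]^p$, $\xi=\nabla U(r)$ and $d=\|\mathbf S-r\|_\infty$. Define
\[
A=\{d\le L\},\qquad\phi=e^{\xi^T(\mathbf Z-r)/2}\,1\{\|\mathbf Z-r\|_\infty\le2L\},\qquad M=(RL)^pe^{-U(r)}\,.
\]
On $\{d\le3L\}$, the density of $\mathbf S$ is within constant factors of $R^pe^{-U(r)-\xi^T(\mathbf S-r)}$, and Lemma~\ref{lem:noise}(b) gives $E_\beta\phi^2\le2e^{\xi^T(\mathbf S-r)+\|\xi\|^2/2}$. On $A$, it gives $E_\beta\phi\ge\frac12e^{\xi^T(\mathbf S-r)/2+\|\xi\|^2/8}$. Indeed, by part (a) and the Cauchy-Schwarz inequality, the indicator removes a fraction of at most $Ce^{C\log R-L^2/64}$ of this expectation. Thus,
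\[
E[(E_\beta\phi)^2;A]\ge Me^{\|\xi\|^2/4}/C\,,\qquad E[\phi^2;d\le3L]\le CMe^{\|\xi\|^2/2}\,.
\]
If $d>3L$, then $\phi=0$ unless $\|\mathbf Z-\mathbf S\|_\infty\ge d/3$, so $E_\beta\phi^2\le Ce^{Cd\sqrt L-d^2/288}$. Moreover, $U$ is increasing in each coordinate and has gradient $O(\sqrt L)$ on $[0,2R]^p$, so $U(\mathbf S)\ge U(r)-Cd\sqrt L$. Integrating these bounds shows that $E[\phi^2;d>3L]=o(M)$. Hence, uniformly in $r$,
\[
\lambda(A)\ge e^{-\|\xi\|^2/4}/C\ge R^{-c^2(p+\delta)^2/4-o(1)}\,.
\]
We can choose $R^{p-o(1)}$ centers $r$ for which the sets $A$ are disjoint. By \eqref{eq:disjoint}, $s_l\ge R^{\,p-lc^2(p+\delta)^2/4-o(1)}$, which tends to infinity with $R$. This completes the proof of Proposition~\ref{prop:critical}. \qed

\section{Proof of Sufficiency in Proposition~\ref{prop:moments}}
\label{app:moments}

\begin{proof}
Let $p(w\,|\,\beta)$ and $p(w)$ be the conditional and marginal Lebesgue densities of $W$. The squared Hilbert-Schmidt norm of $1_AP$ is
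\[
\sigma(A)=\int\!\!\int_Ap(w\,|\,\beta)\,\Pi(d\beta\,|\,w)\,dw\,.
\]
Thus $\sigma$ is a measure with total mass $s_1$. For a vector $k$ of $n$ non-negative integers, let $|k|=\sum_ik_i$, $p_k(w)=\prod_if(w_i;k_i)$, and
\[
A_k=\{\beta:k_i\le|x_i^T\beta|<k_i+1\mbox{ for all }i\}\,.
\]
On $A_k$, we have $|k|\le T<|k|+n$ and $p(w\,|\,\beta)\le e^{n/2}p_k(w)$. Hence,
\begin{equation}
\label{eq:cell}
\sigma(A)\le C\int p_k(w)\,\Pi(A\,|\,w)\,dw\qquad\mbox{for }A\subseteq A_k\,.
\end{equation}
In particular, each $\sigma(A_k)$ is finite.

(i) Restricting $\beta$ to a bounded set of positive posterior probability shows that $p(w)\ge p_0(w)e^{-C_0\sum_iw_i}/C$ for some $C_0\ge1$. So, for $0<\delta\le1/C_0$ and $A\subseteq A_k$,
\[
\Pi(A\,|\,w)\le\Pi(A\,|\,w)^\delta\le C\,\Pi(A)^\delta\{p_k(w)/p_0(w)\}^\delta e^{\sum_iw_i}\,.
\]
Substitute this into \eqref{eq:cell}. Under $g$, the increasing function $e^w$ is negatively correlated with every decreasing function, and it has finite mean. Therefore
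\[
\sigma(A)\le C\,\Pi(A)^\delta\prod_{i=1}^n\frac{\cosh^{1+\delta}(k_i/2)}{\cosh(\sqrt{1+\delta}\,k_i/2)}\le C\big\{\Pi(A)\,e^{(1/4+\delta/16)|k|}\big\}^\delta\,,
\]
where we used $\sqrt{1+\delta}\ge1+\delta/2-\delta^2/8$. If a Borel set $F$ satisfies $\int_Fe^{aT}\,d\Pi<\infty$, then $\Pi(F\cap A_k)\le Ce^{-a|k|}$. Choosing $\delta$ small and summing over $k$, we conclude that
\begin{equation}
\label{eq:local}
\int_Fe^{aT}\,d\Pi<\infty\ \mbox{ for some }a>1/4\quad\Longrightarrow\quad\sigma(F)<\infty\,.
\end{equation}
Taking $F=\R^p$ proves (i).

(ii) We may assume that $\alpha<1$. The prior density $\pi_0$ is positive and non-increasing along rays. For a unit vector $u$, let
\[
m(u)=\int_0^\infty e^{cr^\alpha}\pi_0(ru)\,r^{p-1}\,dr\,.
\]
This function is integrable over the sphere, and we discard the null set of rays on which it is infinite. Put $V(\beta)=\log m(\beta/\|\beta\|)-\log\pi_0(\beta)$. Restricting the last integral to $\|\beta\|/2\le r\le\|\beta\|$ gives
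\begin{equation}
\label{eq:growth}
V(\beta)\ge c(\|\beta\|/2)^\alpha\qquad\mbox{for }\|\beta\|\ge2\,.
\end{equation}
Let $F=\{\|\beta\|\le4\}\cup\{V\ge2T\}$. Where $V\ge2T$, we have $e^T\pi_0\le me^{-V/2}$, which is integrable over $\{\|\beta\|>4\}$ by \eqref{eq:growth}. Since $\mathcal L\le1$, \eqref{eq:local} gives $\sigma(F)<\infty$.

It remains to bound $\sigma(A_k\setminus F)$ for large $|k|$. Fix $\beta$ in this set, and put $\epsilon=|k|^{-1/2}$ and $\beta_-=\sqrt{1-\epsilon}\,\beta$. The function $s\mapsto\pi_0(\sqrt s\,\beta)$ is a Laplace transform, so $\Phi(s)=V(\sqrt s\,\beta)$ is concave. It is finite on $[1/2,\infty)$, and $\Phi(1)<2T$. Since $\|\beta\|\ge T/C$, \eqref{eq:growth} shows that $\Phi(s_*)\ge3T$ at a point $s_*=CT^{2/\alpha-2}>1$. By concavity,
\[
\log\frac{\pi_0(\beta_-)}{\pi_0(\beta)}=\Phi(1)-\Phi(1-\epsilon)\ge\frac{\epsilon T}{s_*}\ge\frac{|k|^\zeta}C\,,\qquad\zeta=\frac52-\frac2\alpha\,.
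\]
The exponent $\zeta$ is positive precisely because $\alpha>4/5$. By \eqref{eq:lik}, the density of $\Pi(\cdot\,|\,w)$ satisfies
\[
\frac{\pi(\beta\,|\,w)}{\pi(\beta_-\,|\,w)}\le C\exp\Big\{-\frac{|k|^\zeta}C+\big(1-\sqrt{1-\epsilon}\big)\frac{|k|}2-\frac\epsilon2\sum_{i=1}^nw_ik_i^2\Big\}\,.
\]
The right side does not depend on $\beta$, and $\int\pi(\beta_-\,|\,w)\,d\beta\le2^{p/2}$. So $\Pi(A_k\setminus F\,|\,w)$ obeys a bound of the same form. Finally,
\[
\int p_k(w)\,e^{-\epsilon\sum_iw_ik_i^2/2}\,dw=\prod_{i=1}^n\frac{\cosh(k_i/2)}{\cosh(\sqrt{1+\epsilon}\,k_i/2)}\le2^ne^{(1-\sqrt{1+\epsilon})|k|/2}\,,
\]
and $(2-\sqrt{1-\epsilon}-\sqrt{1+\epsilon})|k|\le\epsilon^2|k|=1$. By \eqref{eq:cell}, $\sigma(A_k\setminus F)\le Ce^{-|k|^\zeta/C}$, which is summable over $k$. Hence, $s_1<\infty$.
\end{proof}

\end{document}
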